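# The Conditioning of Composite Multiclass Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well conditioned a multiclass proper loss can be made by the choice of link function. For log loss we give an explicit link under which every partial loss is strongly convex and the Hessian of the conditional risk at its minimiser has condition number below $\pi^2/4$, uniformly over all class probabilities and any number of classes. The constant is optimal over all links. For softmax the same quantity is infinite. We also determine which analytic separable and margin losses have, for every number of classes, a convex link with pointwise condition number exactly one. They form a path from square loss through log loss to exponential loss.

## 1. Introduction

A *proper composite loss* has two parts. The proper loss decides what is estimated, and the link decides the coordinates in which the optimiser works. Reid, Williamson & Sun (2012) proposed fixing the first on statistical grounds and choosing the second for numerical ease. They characterised the links that give convexity. They also observed that, among losses paired with their canonical links, only square loss has condition number one.

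This leaves open how much conditioning can be gained from other links. The case that matters most is log loss, whose canonical link, softmax, becomes arbitrarily ill conditioned when some classes are rare. We show that a different link removes this defect while keeping the loss convex. We then find the best constant achievable and the losses for which the conditioning can be made perfect.

### 1.1. Previous Work

The convexity of composite losses is treated by Reid & Williamson (2010) for two classes, and by Reid et al. (2012) and Williamson et al. (2016) in general. Later work has developed or learned the canonical link (Blondel et al., 2020; Lam et al., 2023) and has chosen links for exp-concavity (Kamalaruban et al., 2015). Kunstner et al. (2024) document the slow progress of gradient descent on rare classes under softmax.

It is classical that $p\mapsto\sqrt p$ identifies the Fisher metric with that of a sphere. With two classes this gives the arcsine link, whose Fisher information is constant. Holland (1973) showed that no such parametrisation exists for three classes. The sphere underlies the parametrisation $p=x^2/\|x\|^2$ and its relatives (de Brébisson & Vincent, 2016; Amid & Warmuth, 2020; Mei et al., 2020; Li et al., 2021), but log loss is not convex in $x$. The Poisson loss $\|x\|^2-2\log x_i$ is convex and well conditioned, but it is a different loss, with a redundant coordinate and unnormalised outputs. Manenti & Alippi (2026) make the Fisher information diagonal using a tree of binary splits. The diagonal entries of such a model carry the probabilities of reaching the nodes, so their ratios are unbounded.

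The two projections we use are standard in cartography. Milnor (1969) proved that the equidistant one has the least distortion on a spherical cap, which does not give a lower bound for the much smaller spherical simplex. Conformal relations between power-type geometries and the Fisher metric appear in Amari & Ohara (2011). To our knowledge, no convex link with bounded condition number was known for log loss with three or more classes.

### 1.2. Key Contribution and Significance

The main result is that the best condition number any link can give to log loss with $n$ classes is
$$\frac{\pi^2}{4}-\Theta(n^{-1/2}),$$
and that this remains true if the composite loss must be strongly convex (Theorems 2 and 3). A second convex link makes the Hessian at every minimiser a multiple of the identity. Theorem 5 classifies the losses that admit such a link within the two standard families of multiclass losses.

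Two guarantees follow, neither of which depends on how small the class probabilities are. Maximum likelihood over any well-specified $d$-dimensional convex class has squared Hellinger risk at most $9d/N$ at every sample size $N$ (Corollary 8). Plain gradient descent minimises the conditional risk to accuracy $\epsilon$ in $O(\log\log n+\log(1/\epsilon))$ steps (Theorem 9).

The new links have bounded range, and the curvature of an individual partial loss is not bounded above. Proposition 4 shows that restrictions of both kinds are unavoidable.

## 2. Formal Setup

Let $\mathring\Delta^n$ be the set of strictly positive probability vectors in $\mathbb R^n$, $e_i$ the unit vectors and $\mathbf 1$ the all-ones vector. Powers, products, quotients and inequalities of vectors are taken coordinatewise. We write $\mathsf D$ for the derivative and $\mathsf H$ for the Hessian. Norms are Euclidean.

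### 2.1. Losses

A *loss* is a smooth map $\lambda\colon\mathring\Delta^n\to\mathbb R^n$, with *conditional risk* $L(p,q)=p^\top\lambda(q)$. It is *proper* if $q=p$ minimises $L(p,q)$, and its *Bayes risk* is then $\underline L(p)=L(p,p)$.

A *link* is a smooth diffeomorphism $\psi$ from $\mathring\Delta^n$ onto an open convex subset $\mathcal V$ of a Euclidean space of dimension $n-1$. A flat convex range of this dimension is the setting of Reid et al. (2012, §3). The *composite loss* $\ell=\lambda\circ\psi^{-1}$ is *convex* if each partial loss $\ell_i$ is convex. It is *strongly convex with modulus $\mu$* if $\mathsf H\ell_i\succcurlyeq\mu I$ for all $i$.

### 2.2. Condition Numbers

The Hessian of the conditional risk $v\mapsto p^\top\ell(v)$ at its minimiser is
$$F(p):=\sum_i p_i\,\mathsf H\ell_i(\psi(p)).$$

**Definition 1** *The* condition number $\operatorname{cond}(\ell)$ *is the infimum of $M/m$ over $0<m\le M$ such that $mI\preccurlyeq F(p)\preccurlyeq MI$ for all $p$. The* pointwise condition number *at $p$ is the ratio of the extreme eigenvalues of $F(p)$. The loss is* isotropic *if every $F(p)$ is a positive multiple of $I$.*

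We call a link convex or isotropic when the composite loss is. Under a canonical link all the $\mathsf H\ell_i$ equal $F$, so $\operatorname{cond}(\ell)$ is then the ratio studied by Reid et al. (2012, §4.1).

By properness the affine function $L(\cdot,q)$ is tangent to $\underline L$ at $q$. Hence $L(p,q)=\underline L(q)+\mathsf D\underline L(q)(p-q)$. Let $g_p$ be the quadratic form $-\mathsf H\underline L(p)$ on $\mathbf 1^\perp$. Taylor expansion gives $L(p,q)-\underline L(p)=\frac12g_p(q-p)+o(\|q-p\|^2)$, and so
$$\xi^\top F(p)\,\xi=g_p\big(\mathsf D\psi(p)^{-1}\xi\big).\tag{1}$$
Thus $F$ is the metric $g$ written in the coordinates of the link, and a link is isotropic exactly when it is conformal for $g$.

The gradient of the conditional risk at $v=\psi(q)$ is $-F(q)\,\mathsf D\psi(q)(p-q)$. Under an isotropic link, gradient flow therefore moves $q$ along the straight line to $p$, as natural gradient flow does.

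For *log loss*, $\lambda_i(p)=-\log p_i$, put $x=\sqrt p$. This point ranges over $S_+:=\{x>0:\|x\|=1\}$, and
$$g=\sum_i\frac{dp_i^2}{p_i}=4\|dx\|^2,\qquad F=4\,\mathsf Dx(v)^\top\mathsf Dx(v).\tag{2}$$
Under softmax, $F(p)$ is $\operatorname{diag}(p)-pp^\top$ restricted to $\mathbf 1^\perp$, and $\operatorname{cond}(\ell)=\infty$.

## 3. Convexity of Azimuthal Links

Fix a unit vector $a\ge0$. Then $S_+$ lies in the open hemisphere centred at $a$. For $v\in a^\perp$ write $r=\|v\|$. The inverse *stereographic* and *equidistant* projections are
$$x(v)=\frac{2v+(1-r^2)a}{1+r^2}\quad(r<1),\qquad\quad x(v)=\frac{\sin r}{r}\,v+(\cos r)\,a\quad(r<\pi/2).\tag{3}$$
Each is a diffeomorphism from the indicated ball $B$ onto the hemisphere. Solving $p=x(v)^2$ for $v$, with $t=a^\top\sqrt p$, gives
$$\psi_{\rm st}(p)=\frac{\sqrt p-ta}{1+t},\qquad\quad\psi_{\rm eq}(p)=\frac{\arccos t}{\sqrt{1-t^2}}\,(\sqrt p-ta).$$
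These maps and their inverses can be evaluated in $O(n)$ operations.

Both maps in (3) factor as $x(v)=e^{-b(r)}\big(v+h(r)a\big)$:

| | $b(r)$ | $h(r)$ |
|---|---|---|
| stereographic | $\log\frac{1+r^2}{2}$ | $\frac{1-r^2}{2}$ |
| equidistant | $\log\frac{r}{\sin r}$ | $r\cot r$ |

The range and the composite log loss are therefore
$$\mathcal V=\{v\in B: v+h(r)a>0\},\qquad \ell_i(v)=2b(r)-2\log\big(v_i+a_ih(r)\big).\tag{4}$$
If $h(\|v\|)$ is concave on $B$, then so is each $v_i+a_ih(r)$, because $a_i\ge0$. In that case $\mathcal V$ is convex and the second term of $\ell_i$ is convex. It remains to check that $h$ is concave and $b$ is convex as functions of $v$.

In the stereographic case $h$ is clearly concave. The Hessian of $b(\|v\|)$ has radial and tangential eigenvalues
$$b''(r)=\frac{2(1-r^2)}{(1+r^2)^2},\qquad \frac{b'(r)}r=\frac2{1+r^2}.$$
Both are positive for $r<1$. The region of convexity is exactly the hemisphere we need.

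In the equidistant case, Euler's product for the sine gives, for $r<\pi$,
$$b(r)=\sum_{k\ge1}\frac{\zeta(2k)}{k}\Big(\frac r\pi\Big)^{2k},\qquad h(r)=1-2\sum_{k\ge1}\zeta(2k)\Big(\frac r\pi\Big)^{2k}.$$
Every $\|v\|^{2k}$ is convex, so $h$ is concave. The first term of $2b$ is $r^2/3$, so $2b$ is strongly convex with modulus $2/3$.

Finally we compute $F$ from (2). For the stereographic map, all singular values of $\mathsf Dx$ equal $2/(1+r^2)$. For the equidistant map they are $1$ in the radial direction and $\sin r/r$ in the others. If $a=\mathbf 1/\sqrt n$, then the equidistant radius satisfies $\cos r=a^\top x>n^{-1/2}$ on $S_+$. Since $r/\sin r$ is increasing, these calculations prove the following.

**Theorem 2** *For every $n\ge2$ and every unit vector $a\ge0$, the maps $\psi_{\rm st}$ and $\psi_{\rm eq}$ are links.*

*(a) Under $\psi_{\rm st}$, log loss is convex and isotropic, with $F=16(1+r^2)^{-2}I$. Hence $\operatorname{cond}(\ell)\le4$.*

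*(b) Under $\psi_{\rm eq}$, log loss is strongly convex with modulus $2/3$, and $\frac{16}{\pi^2}I\preccurlyeq F\preccurlyeq4I$. For $a=\mathbf 1/\sqrt n$,*
$$\operatorname{cond}(\ell)\le\frac{n}{n-1}\arccos^2\sqrt{1/n}<\frac{\pi^2}4 .$$

## 4. Optimality

We now bound the condition number of log loss from below, for an arbitrary link $\psi$ and $n\ge3$. The composite loss need not be convex and the link need not be symmetric. The idea is to find a point of the range that one edge of the simplex must go around at a large distance.

Suppose $\operatorname{cond}(\ell)=K^2<\infty$, and put $\Psi(x)=\psi(x^2)$. By (2), after rescaling $\mathcal V$ we may assume that all singular values of $\mathsf D\Psi$ lie in $[1,K]$. The set $S_+$ is geodesically convex and $\mathcal V$ is convex. Comparing lengths of arcs and segments gives
$$\arccos(x^\top y)\le\|\Psi(x)-\Psi(y)\|\le K\arccos(x^\top y).\tag{5}$$
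So $\Psi$ extends to a homeomorphism of the compact closures, still satisfying (5).

Let $v^i=\Psi(e_i)$. For $z\in\overline{\mathcal V}$ let $q(z)=\Psi^{-1}(z)^2$ and
$$T(z):=\operatorname{conv}\{v^i: q_i(z)\le1/n\}.$$
This is a nonempty convex subset of $\overline{\mathcal V}$. The graph of $T$ is closed because $q$ is continuous. By Kakutani's fixed point theorem there is a $z\in T(z)$. Thus
$$\sum_i\mu_i(v^i-z)=0$$
for a probability vector $\mu$ supported on indices with $q_i(z)\le1/n$. For these indices $v^i\ne z$, since $q_i(v^i)=1$. Expanding the squared norm of the sum shows that two of them, $i\neq j$, have $(v^i-z)^\top(v^j-z)<0$.

Consider the arc $x(t)=e_i\cos t+e_j\sin t$ for $0\le t\le\pi/2$. We have $x(t)^\top\sqrt{q(z)}\le\sqrt{2/n}$. By (5), the image of the arc stays at distance at least
$$R:=\arccos\sqrt{2/n}$$
from $z$. Its endpoints subtend an angle greater than $\pi/2$ at $z$. Projecting it radially onto the sphere of radius $R$ about $z$ does not increase its length, so that length is at least $R\pi/2$. By (5) it is at most $K\pi/2$. Hence $K\ge R$. Together with Theorem 2 this gives the main result.

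**Theorem 3** *Let $\kappa_n$ be the infimum of the condition number of log loss over all links, with $n\ge3$ classes. Then*
$$\arccos^2\sqrt{2/n}\;\le\;\kappa_n\;\le\;\frac n{n-1}\arccos^2\sqrt{1/n},$$
*so $\kappa_n=\pi^2/4-\Theta(n^{-1/2})$. The same bounds hold for the infimum over links that make log loss strongly convex.*

### 4.1. Implications for Other Links

One might ask for a link with unconstrained predictions, or for two-sided bounds on every $\mathsf H\ell_i$. Neither is compatible with good conditioning.

**Proposition 4** *Consider log loss with $n\ge3$ and any link.*

*(a) If $\mathcal V$ is the whole space, the pointwise condition numbers are unbounded.*

*(b) If $F\succcurlyeq mI$ everywhere for some $m>0$, then $\mathcal V$ is bounded and no $\mathsf H\ell_i$ is bounded above.*

For (a), suppose the pointwise condition numbers were bounded. Since $\psi_{\rm st}$ is conformal, $\psi_{\rm st}\circ\psi^{-1}$ would be a quasiconformal map of $\mathbb R^{n-1}$ onto a bounded set. But for $k\ge2$ every quasiconformal embedding of $\mathbb R^k$ in $\mathbb R^k$ is onto (Väisälä, 1971, §17).

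For (b), equation (2) shows that $\Psi$ is Lipschitz on $S_+$, so $\mathcal V$ is bounded. An upper bound on $\mathsf H\ell_i$ would then make $\ell_i$ bounded above on $\mathcal V$, whereas $-\log p_i$ is unbounded.

Part (a) applies to softmax, hierarchical softmax and multinomial probit alike.

## 5. Designing Losses

We now ask which proper losses share property (a) of Theorem 2. We consider the two usual ways of producing a loss for every $n$ from one function of a real variable.

A *separable loss* has Bayes risk $\underline L(p)=-\sum_iG(p_i)$, where $G$ is real analytic on $(0,1)$ and $w:=G''>0$. Its metric is
$$g=\sum_iw(p_i)\,dp_i^2.\tag{6}$$

A *margin loss* (Zou et al., 2008) is generated by a real analytic $\phi$ on an open interval $J\ni0$, with $\phi'<0<\phi''$. Its partial losses are $\phi(z_i)$, for $z$ in $Z=\{z\in J^n:\sum_iz_i=0\}$. The point $z$ is the unique minimiser of the conditional risk for
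$$p_i(z)=\frac{C(z)}{|\phi'(z_i)|},$$
where $C(z)>0$ normalises. We assume that every $p\in\mathring\Delta^n$ arises in this way.

Put $w:=\phi''/|\phi'|$. Then $d\log p_i=w(z_i)\,dz_i+d\log C$, which with $\sum_i dz_i=0$ shows that $z\mapsto p$ has injective derivative. It is therefore a diffeomorphism. The underlying proper loss is $\lambda_i(p(z))=\phi(z_i)$, and by (1),
$$g=C(z)\sum_iw(z_i)\,dz_i^2.\tag{7}$$

**Theorem 5** *Fix a generator $G$ or $\phi$ as above. The proper loss it generates has a convex isotropic link for every $n$ if and only if, up to a positive factor and an additive constant, it is one of the following.*

1. *Square loss: $\lambda_i(p)=\|p-e_i\|^2$.*
2. *Smoothed log loss: $\lambda_i(p)=-\log P_i-s\sum_j\log P_j$, where $P\propto p+s\mathbf 1$ and $s\ge0$.*
3. *$\alpha$-loss: $\lambda_i(p)=P_i^{1-1/\alpha}$, where $P\propto p^\alpha$ and $0<\alpha<1$.*
4. *Exponential loss: $\lambda_i(p)=\big(\prod_jp_j\big)^{1/n}/p_i$.*

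*Here $P$ is normalised to be a probability vector. Every other generator fails for all sufficiently large $n$.*

Family 2 is cross-entropy with label smoothing. After rescaling, it runs from square loss ($s\to\infty$) to log loss ($s=0$). Family 3, which goes back to Arimoto (1971), continues from log loss ($\alpha\to1$) to the exponential loss of Zhu et al. (2009) ($\alpha\to0$). At $\alpha=1/2$ it is the proper loss behind the boosting objective $\sum_je^{z_j-z_i}$.

The proof has three steps. Isotropy restricts $w$, convexity of the range restricts the link, and convexity of the loss removes the remaining cases.

### 5.1. Conformal Flatness

A metric is *conformally flat* if it is locally a positive function times a Euclidean metric. By (1), this is necessary for an isotropic link. We use a theorem of Cartan (1917): a conformally flat hypersurface of $\mathbb R^n$, $n\ge5$, has at each point a principal curvature of multiplicity at least $n-2$. See also Dajczer & Tojeiro (2019, Chapter 16).

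Let $n\ge5$ and let $w>0$ be analytic on an open interval containing $t_0$. Suppose that $\sum_iw(t_i)\,dt_i^2$ is conformally flat on $\{\sum_it_i=nt_0\}$. Change variables by $t_i=\Theta(y_i)$, where $dy_i=\sqrt{w(t_i)}\,dt_i$. The metric becomes that of the hypersurface $\sum_i\Theta(y_i)=nt_0$ in Euclidean $\mathbb R^n$.

The normal $\nu=(\Theta'(y_i))_i$ has no zero entry. The second fundamental form is a nonzero multiple of the restriction to $\nu^\perp$ of
$$Q=\operatorname{diag}\big(k(t_1),\dots,k(t_n)\big),\qquad k:=\tfrac12(1/w)',$$
because $\Theta''(y_i)=k(t_i)$. Cartan's theorem gives a number $\mu$ and a subspace $U\subset\nu^\perp$ of dimension $n-2$ with $(Q-\mu I)U\subset\mathbb R\nu$.

Since $\dim U>1$, the diagonal matrix $Q-\mu I$ is singular. Its range therefore lies in a coordinate hyperplane, which meets $\mathbb R\nu$ only at $0$. Hence $U\subset\ker(Q-\mu I)$, and at least $n-2\ge3$ of the numbers $k(t_i)$ coincide.

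A nonconstant analytic function takes no value more than twice in a small neighbourhood of $t_0$. Choosing distinct $t_i$ in such a neighbourhood shows that $k$ is constant. We apply this to (6) with $t_0=1/n$ and to (7) with $t_0=0$.

**Proposition 6** *If a separable or margin loss has an isotropic link for some $n\ge5$, then $1/w$ is affine.*

### 5.2. Convex Ranges

When $1/w$ is affine and nonconstant, $g$ will turn out to be conformal to the metric of a region of the unit sphere. We use Liouville's theorem (do Carmo, 1992, Chapter 8) in the following form. For $n\ge4$, every smooth conformal map from a connected open subset of the unit sphere of $\mathbb R^n$ into $\mathbb R^{n-1}$ is a stereographic projection followed by a similarity.

Similarities preserve convexity. We may therefore take the inverse map to be the first formula in (3), where now $a$ is any unit vector and $r$ is unrestricted. For any $\tau$,
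$$(1+r^2)(x_i-\tau)=-(a_i+\tau)r^2+2v_i+a_i-\tau.\tag{8}$$

First consider the region $S_+$. If $a_i<0$, then (8) with $\tau=0$ shows that $\{v:x_i>0\}$ is the exterior of a ball. Choose a boundary point of $S_+$, other than $-a$, at which only the constraint $x_i>0$ is active. Near its image the range coincides with the exterior of that ball, so the range is not convex.

Next consider $\Omega_\tau:=\{x\in S_+:x<\tau\mathbf 1\}$, where $n^{-1/2}<\tau<1$. This region is connected, since its image under squaring is convex. Some $i$ has $a_i+\tau>0$, because $\|a\|=1$. For this $i$, (8) shows that $\{v:x_i<\tau\}$ is the exterior of a ball. This is the only active constraint at the point with $x_i=\tau$ and all other coordinates equal, and at the nearby boundary points. So again the range is not convex.

**Proposition 7** *Let $n\ge4$. Up to similarity, the conformal maps of $S_+$ onto convex sets are exactly the stereographic projections with $a\ge0$. In particular, the links $\psi_{\rm st}$ are the only isotropic links for log loss. No $\Omega_\tau$ has a conformal map onto a convex set.*

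### 5.3. Proof of Theorem 5

By Proposition 6 we need only consider affine $1/w$. The constructions below work for all $n\ge2$, and in the impossibility arguments we take $n\ge5$. Write $\ell^{\rm st}$ for log loss under $\psi_{\rm st}$.

*Separable losses.* There are three cases.

- If $w$ is constant, we have square loss. The identity link is convex and isotropic.

- If $w\propto1/(t+s)$ with $s\ge0$, we have family 2. By (6), $g$ is a constant multiple of $\sum_idP_i^2/P_i$, so $v=\psi_{\rm st}(P)$ is conformal. The partial losses $\ell^{\rm st}_i+s\sum_j\ell^{\rm st}_j$ are convex. The range is defined by $P_i>s/(1+ns)$ for all $i$. It is an intersection of sublevel sets of the $\ell_i^{\rm st}$, so it is convex.

- If $w\propto1/(s-t)$ with $s\ge1$, put $x^2=(s\mathbf 1-p)/(ns-1)$. Then $g\propto\|dx\|^2$, and $x$ ranges over $\Omega_\tau$ with $\tau^2=s/(ns-1)$. By Proposition 7 there is no isotropic link.

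*Margin losses.* After rescaling $z$ we have $1/w(z)=1+\alpha z$ for some real $\alpha$. If $\alpha=0$, then $\phi(z)=e^{-z}$ up to scale and shift, which gives loss 4. By (7) the link $p\mapsto z$ is already convex and isotropic.

If $\alpha\ne0$, then $|\phi'(z)|\propto(1+\alpha z)^{-1/\alpha}$. The probability vector $P=(\mathbf 1+\alpha z)/n$ satisfies $P\propto p^\alpha$, so it ranges over all of $\mathring\Delta^n$. Up to a positive factor and a constant,
$$\lambda_i=\frac{P_i^{1-1/\alpha}}{1-\alpha}\quad(\alpha\ne1),\qquad\quad\lambda_i=-\log P_i\quad(\alpha=1).$$
By (7), $g$ is conformal to $\|dx\|^2$ with $x=\sqrt P$. So $\psi_{\rm st}(P)$ is an isotropic link for every $a\ge0$, and by Proposition 7 there are no others up to similarity. It remains to decide when one of them is convex. Put $\gamma=2-2/\alpha$.

- If $0<\alpha\le1$, the composite partial loss is $\ell_i^{\rm st}$ or a positive multiple of $\exp\big((1/\alpha-1)\ell_i^{\rm st}\big)$. Both are convex.

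- If $\alpha<0$, then $\gamma>0$ and we would need $x_i(v)^\gamma$ to be convex on $\overline{\mathcal V}$. This function is smooth near the point where $x=e_i$, and has an unconstrained local maximum there. Its gradient vanishes at that point, so convexity would force $x_i\ge1$ throughout $\mathcal V$. This is false.

- If $\alpha>1$, then $\gamma>0$ and we would need each $x_i(v)^\gamma$ to be concave on $\overline{\mathcal V}$. We show that this fails for large $n$.

Suppose in the last case that concavity holds for arbitrarily large $n$. Order the classes so that $a_1,a_2\le(n-1)^{-1/2}$. For $s,t>0$ with $s^2+t^2<1$, put
$$v=s(e_1-a_1a)+t(e_2-a_2a).$$
As $n\to\infty$ we have $r^2\to s^2+t^2$, and eventually
$$v+h(r)a=se_1+te_2+\big(h(r)-sa_1-ta_2\big)a\ge0 .$$
So $v\in\overline{\mathcal V}$ eventually, and $x_1(v)\to2s/(1+s^2+t^2)$. Concavity passes to pointwise limits, so $(1+s^2+t^2)^{-\gamma}$ is concave in $t$ on the quarter disc. But its second derivative in $t$ has the sign of $(2\gamma+1)t^2-1-s^2$, which is positive for $s$ near $0$ and $t$ near $1$. This contradiction completes the proof. ∎

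The losses in Theorem 5 can also treat classes unequally. If $\ell$ is convex and isotropic and $c>0$ is a vector of costs, then $(c_i\ell_i)_i$ is a convex proper composite loss. Its link is $p\mapsto\psi(\hat p)$, where $\hat p\propto cp$. Its Hessian at the minimiser is $(c^\top p)F(\hat p)$, so it is still isotropic.

## 6. Implications for Learning

In this section the loss is log loss and $a=\mathbf 1/\sqrt n$.

### 6.1. Estimation

Use the link $\psi_{\rm eq}$, and extend $\ell$ continuously to $\overline{\mathcal V}$ with values in $[0,\infty]^n$. Fix $N$ instances, and identify a hypothesis with its predictions $v=(v_1,\dots,v_N)$. Let $\mathcal H\subset\overline{\mathcal V}^N$ be closed and convex, of dimension at most $d$. An example is the set of linear predictors with $d$ parameters whose predictions lie in $\overline{\mathcal V}$. Suppose the labels $Y_k\sim p^k=\psi_{\rm eq}^{-1}(v_k^*)$ are independent, where $v^*\in\mathcal H\cap\mathcal V^N$.

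The empirical risk $R(v)=\sum_k\ell_{Y_k}(v_k)$ is lower semicontinuous and strongly convex with modulus $2/3$. It therefore has a unique minimiser $\hat v$ on the compact set $\mathcal H$. With $D=\hat v-v^*$,
$$R(v^*)\ge R(\hat v)+\tfrac13\|D\|^2\ge R(v^*)+\nabla R(v^*)^\top D+\tfrac23\|D\|^2 .$$
Hence $\|D\|\le\frac32\|\Pi\nabla R(v^*)\|$, where $\Pi$ is the orthogonal projection onto the span of $\mathcal H-v^*$.

Since $\nabla\ell_i=-2\nabla x_i/x_i$, equation (2) shows that $\nabla R(v^*)$ has mean zero and block diagonal covariance with blocks $F(p^k)\preccurlyeq4I$. So $\mathbb E\|D\|^2\le\frac94\cdot4d$. The map $v\mapsto x(v)$ is $1$-Lipschitz, which gives the following bound.

**Corollary 8** *The maximum likelihood estimate $\hat p^k=x(\hat v_k)^2$ exists and is unique for every sample, and*
$$\mathbb E\,\frac1N\sum_{k=1}^N\Big\|\sqrt{\hat p^k}-\sqrt{p^k}\Big\|^2\le\frac{9d}N .$$

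This is the familiar least squares argument. It needs no assumption on the design or on the size of the class probabilities. Under softmax, by contrast, the maximum likelihood estimate need not exist.

### 6.2. Gradient Descent

Under softmax, gradient descent with bounded step sizes, started at the uniform prediction, can need $\Omega(n)$ steps just to halve the regret. To see this, take $p$ uniform on half of the classes. By symmetry, every coordinate of the gradient stays at most $2/n$ in size.

The stereographic link behaves differently. Proposition 4 rules out the usual smoothness argument, so we follow the iterates directly. We have not tried to optimise the constants.

**Theorem 9** *Let $n\ge3$ and $c=1/500$. Define step sizes, independent of $p$, by*
$$m_0=\frac1{32n},\qquad\eta_t=c\,m_t^{3/4},\qquad m_{t+1}=\min\{m_t+\eta_t,\tfrac1{32}\}.$$
*For every probability vector $p$, gradient descent on $f(v)=p^\top\ell^{\rm st}(v)$ from $v_0=0$ stays in $\mathcal V$ without projection. For $0<\epsilon\le1/2$, it satisfies $f(v_t)-\inf f\le\epsilon$ after $O(\log\log n+\log(1/\epsilon))$ steps, with an absolute implied constant.*

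*The update.* We drop the index $t$ and mark the next iterate by $+$. Put
$$\rho=\frac2{1+r^2},\qquad u=\frac px-x,\qquad\chi^2=\|u\|^2=\sum_i\frac{p_i^2}{x_i^2}-1 .$$
The step is $\xi=2\eta\,\mathsf Dx^\top(p/x)$. Since $\mathsf Dx\,\mathsf Dx^\top=\rho^2(I-xx^\top)$, we have $\mathsf Dx\,\xi=2\eta\rho^2u$ and $\|\xi\|=2\eta\rho\chi$.

The map $(1+r^2)x=2v+(1-r^2)a$ is quadratic on all of $a^\perp$. Expanding it at $v+\xi$ gives
$$(1+r_+^2)\,x_+=(1+r_+^2)\,x+(1+r^2)\,\mathsf Dx\,\xi-\|\xi\|^2(x+a).$$
That is,
$$x_+=x+\sigma u-\omega(x+a),\qquad\sigma=2\eta\rho\rho_+\le8\eta,\qquad\omega=\sigma\eta\rho\chi^2\le2\sigma\eta\chi^2.\tag{9}$$

*The invariant.* We show by induction that $x>0$ and $x^2\ge mp$. This holds at $x_0=a$. Given that it holds now, define
$$\beta=\min_i\frac{x_i}{a_i}\le1,\qquad E=\|x-\sqrt p\|\le\sqrt2,\qquad\delta=\frac{2\omega}\beta,\qquad\theta=1-\sigma-\delta .$$
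The formula for $\chi^2$ and the identity $u=(\sqrt p-x)(\mathbf 1+\sqrt p/x)$ give
$$\chi^2\le1/m,\qquad\chi^2\le4E^2/m.\tag{10}$$
Suppose that
$$\sigma+\delta\le1/4\quad\text{and}\quad\delta m\le\sigma/4.\tag{11}$$
Since $\omega(x+a)\le\delta x$, equation (9) gives $x_+\ge\theta x+\sigma p/x>0$. Hence $v_+\in\mathcal V$ and $\beta_+\ge\theta\beta$. Also $\rho,\rho_+>1$, so $\sigma\ge2\eta$. Squaring,
$$x_+^2\ge(\theta^2m+2\theta\sigma)\,p\ge\big(m-2\sigma m-2\delta m+\tfrac32\sigma\big)p\ge(m+\eta)\,p .$$
So the invariant persists whenever (11) holds. Let $T$ be the first time with $m_T=1/32$. We verify (11) before and after $T$.

*Before time $T$.* We also maintain $\beta\ge1/2$, starting from $\beta_0=1$. By (9) and (10), $\delta\le8\sigma\eta/m$. This implies (11), together with
$$\sigma+\delta\le8\eta+64c^2\sqrt m .$$
We have $\sum_{t<T}\eta_t\le1/32+c$. For $t<T-1$ we have $m_{t+1}\ge(1+c)m_t$, and a geometric sum gives $\sum_{t<T}\sqrt{m_t}\le1/c$. The running total of $\sigma+\delta$ is therefore at most $1/4+72c<1/2$. Since $\beta_+\ge\theta\beta$, the bound $\beta\ge1/2$ persists up to and including time $T$.

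For $t<T-1$ we also have $m_{t+1}\ge cm_t^{3/4}$, that is,
$$\log(c^4/m_{t+1})\le\tfrac34\log(c^4/m_t).$$
So $m_t\ge c^4/2$ after $O(\log\log n)$ steps. Growth by the factor $1+c$ then reaches $1/32$ in a bounded number of further steps. Hence $T=O(\log\log n)$.

*From time $T$ on.* We maintain $E^2\le4\beta$, which holds at time $T$. Now $m=1/32$, and (9) and (10) give
$$\omega\le8c\,m^{-1/4}\sigma E^2\le\sigma E^2/25 .$$
Thus $\delta\le\sigma/3$, and (11) holds. By (9),
$$x_+-\sqrt p=(x-\sqrt p)\big(\mathbf 1-\sigma(\mathbf 1+\sqrt p/x)\big)-\omega(x+a).$$
Since $2\sigma/\sqrt m\le1$, the entries of the second factor lie in $[0,1-\sigma]$. Therefore
$$E_+\le(1-\sigma)E+2\omega\le(1-\tfrac78\sigma)E,\qquad E_+^2\le(1-\tfrac32\sigma)E^2 .$$
As $\theta\ge1-\frac43\sigma$, we get $E_+^2\le4\beta_+$, which closes the induction. We also get $E_+^2\le(1-3\eta_T)E^2$. Finally, for $t\ge T$,
$$f(v_t)-\inf f=\sum_ip_i\log\frac{p_i}{x_{t,i}^2}\le\chi_t^2\le128E_t^2\le256\,(1-3\eta_T)^{t-T}.$$
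The step size $\eta_T=c\,32^{-3/4}$ is an absolute constant, so the theorem follows. ∎

## 7. Conclusion

The ill conditioning of log loss at its minimisers can be removed by the link alone. A strongly convex link brings the condition number below $\pi^2/4$ for any number of classes, and no link achieves a smaller constant. Among analytic separable and margin losses, convexity and perfect pointwise conditioning coexist for all $n$ exactly on the path joining square, log and exponential loss.

The new links constrain predictions to a bounded convex set, and they change which probability models are linear. We have not tested them empirically. Two questions remain open: the exact value of $\kappa_n$ for each $n\ge3$, and whether the power scores $G(t)=t^\alpha$, $1<\alpha<2$, have convex links with condition number bounded independently of $n$.
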